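# Exact minimax rates with deep ReLU networks for metric and similarity learning under weak regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Zhou proved that structured deep ReLU networks learn a metric with excess hinge risk $O\big(n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}\log^4 n\big)$ when the class probabilities lie in $W^{r,\infty}([0,1]^p)$ and Tsybakov's condition holds with exponent $\theta$. They left open the cases of $L^2$-type regularity and of geometric noise. We determine the minimax rate, up to constants, for every Sobolev space $W^{r,q}$ with $1\le q\le\infty$, and also under geometric noise. For $rq>p$ their rate holds without any logarithm. For $rq=p$ the sample size must be replaced by $n/\log^{q-1}n$. For $rq<p$ the exponent becomes $\frac{(\theta+1)r}{p+2r+\theta p/q}$. The last two cases assume a bounded input density. All these rates are attained by empirical hinge risk minimization over one family of structured deep ReLU networks, with constants independent of the number of labels.

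## 1 Introduction

In metric and similarity learning, one uses labelled data to decide whether two new inputs belong to the same class. Let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^p$ and $\mathcal Y=\{y_1,\dots,y_m\}$, and let $S=\{Z_i=(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample. Put $\tau(y,y')=1$ if $y=y'$ and $\tau(y,y')=-1$ otherwise. The generalization error and the empirical error of a metric $d:\mathcal X^2\to\mathbb R$ are
$$\mathcal E(d)=\mathbb E\big(1+\tau(Y,Y')d(X,X')\big)_+,\qquad \mathcal E_S(d)=\frac1{n(n-1)}\sum_{i\ne j}\big(1+\tau(Y_i,Y_j)d(X_i,X_j)\big)_+ .$$
The true metric $d_\rho$ minimizes $\mathcal E$ over all measurable functions. Given a hypothesis space $\mathcal H$, let $\hat d_z$ and $d_{\mathcal H}$ minimize $\mathcal E_S$ and $\mathcal E$ over $\mathcal H$. Writing $\mathcal R(d)=\mathcal E(d)-\mathcal E(d_\rho)$ for the excess risk, we have
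$$\mathcal R(\hat d_z)=\{\mathcal E(\hat d_z)-\mathcal E(d_{\mathcal H})\}+\mathcal R(d_{\mathcal H}),$$
the sum of an estimation error and an approximation error.

Early analyses such as [8] bound only the estimation error. Zhou, Wang and Zhou [24] controlled both terms, using the oracle inequality of [23]. For class probabilities in the unit ball of $W^{r,\infty}$ and noise exponent $\theta$, their Theorem 4 gives, with probability $1-\delta$,
$$\mathcal R(\hat d_z)\le C_{p,r,m,\theta}\,\log^2(4/\delta)\,\log^4(n)\;n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}. \tag{1.1}$$
They give no lower bound. Their proof depends on uniform approximation, and they leave $L^2$-type regularity with a bounded density, as well as geometric noise, as open questions. A different pairwise model, with smooth class boundaries, is studied in [20].

The closest other results concern pointwise classification. There the exponent in (1.1) is optimal for Hölder classes [3], and hinge-loss networks attain it up to logarithms [22]. Binev et al. [4] obtain it, up to a logarithm, for Besov classes with $rq>p$. For $rq\le p$, the entropy-based bound of [3] can be combined with [5] to approach the exponents below, but with a polynomial loss. We know of no exact rate in that range, even for pointwise classification. For Hölder regression, logarithm-free network rates appear in [17].

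Our contributions are the following.

- We prove that the minimax excess risk under $W^{r,q}$ regularity has the exact order
$$n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}\ \ (rq>p),\qquad \Big(\frac{\log^{q-1}n}{n}\Big)^{\frac{(\theta+1)r}{p+(\theta+2)r}}\ \ (rq=p),\qquad n^{-\frac{(\theta+1)r}{p+2r+\theta p/q}}\ \ (rq<p).$$
The case $q=2$ answers the first question of [24]. We answer the second by finding the exact rate under geometric noise.
- We attain these rates by empirical risk minimization over structured deep ReLU networks. Under the assumptions of [24], this removes from (1.1) the factor $\log^4 n$ and all dependence on $m$, and makes the confidence term additive.

Section 2 constructs the networks and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Generalization analysis with deep ReLU networks

Fix versions $p_i(x)=\Pr\{Y=y_i\mid X=x\}$ such that $P_x=(p_1(x),\dots,p_m(x))$ is a probability vector for every $x$. Put
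$$\eta(x,x')=\langle P_x,P_{x'}\rangle,\qquad \Delta(x,x')=|1-2\eta(x,x')|.$$
We write $\rho_X$ for the input distribution, $|A|$ for Lebesgue measure and $\sigma(u)=\max\{u,0\}$. Distances are taken in the maximum norm.

### 2.1 The true metric and the assumptions

By [24, Theorem 1], $d_\rho=\operatorname{sgn}(1-2\eta)$, where we set $\operatorname{sgn}0=1$. The hinge loss is affine on $[-1,1]$, so, as observed there,
$$\mathcal R(d)=\mathbb E\big[\Delta\,|d-d_\rho|\big]\qquad\text{whenever }|d|\le1. \tag{2.1}$$
Fix a constant $B\ge1$.

**Assumption 1 (Tsybakov's noise condition).** For some $\theta>0$ and all $s>0$, $\Pr\{\Delta(X,X')\le s\}\le Bs^\theta$.

We combine it with either one of the next two assumptions.

**Assumption 2 (Sobolev regularity).** Let $r\in\mathbb N$ and $1\le q\le\infty$. There is a function $G$ with $\|G\|_{L^q}\le B$ such that, for every $x'$, we have $\eta(\cdot,x')\in W^{r,q}(\mathcal X)$ and $|\partial^\alpha\eta(\cdot,x')|\le G$ a.e. for all $|\alpha|=r$. If $rq>p$, then $\eta(\cdot,x')$ is the continuous representative and $\rho_X$ is arbitrary. If $rq\le p$, then $\rho_X$ has a density bounded by $B$.

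Since $\eta(\cdot,x')$ is a convex combination of the $p_i$, one may take $G=\max_i\max_{|\alpha|=r}|\partial^\alpha p_i|$ whenever all $p_i$ lie in $W^{r,q}$. The smoothness assumption of [24] therefore implies Assumption 2 with $q=\infty$ and $G=1$, for every $m$.

Let $\gamma(x,x')$ be the distance from $(x,x')$ to the set on which $d_\rho$ has the opposite sign. The following is a tail form, on $\mathcal X^2$, of the condition of Steinwart and Scovel [18]. It requires no smoothness.

**Assumption 3 (Geometric noise).** For some $\beta>0$ and all $s>0$, $\mathbb E[\Delta\mathbf 1_{\{\gamma\le s\}}]\le Bs^\beta$.

Our rate will be $t^{\theta+1}$, where $t=t_n$ is defined in the table. We also put $N_n=nt^{\theta+2}$ and $\ell_*=t^{(1+\theta/q)/r}$.

| Case | $t_n$ | $N_n$ |
|---|---|---|
| Assumption 2, $rq>p$ | $n^{-r/(p+(\theta+2)r)}$ | $t^{-p/r}$ |
| Assumption 2, $rq=p$ | $(n^{-1}\log^{q-1}n)^{r/(p+(\theta+2)r)}$ | $t^{-q}\log^{q-1}n$ |
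| Assumption 2, $rq<p$ | $n^{-r/(p+2r+\theta p/q)}$ | $t^\theta\ell_*^{-p}$ |
| Assumption 3 | $n^{-\beta/((\theta+1)p+(\theta+2)\beta)}$ | $t^{-(\theta+1)p/\beta}$ |

Under Assumption 3 the networks below may be built with any fixed $r\ge1$. Constants $C$ depend only on $p,r,q,\theta,\beta,B$, and **never on $m$**. We assume that $n$ exceeds such a constant; for smaller $n$ the upper bounds follow from $\mathcal R\le2$. In particular, $1/n\le t^{\theta+1}\le t\le1$.

### 2.2 Structured deep ReLU networks

Let $\omega=2^{-\lceil\log^2n\rceil}$, which decays faster than any power of $n$. Dyadic cubes of side $\omega$ are called *elementary*. Intervals are open on the right, except at the endpoint $1$.

Let $\mathcal D$ consist of the empty set together with the dyadic cubes of side at least $\omega$ if $p\ge2$, and with the intervals $[0,k\omega)\subset\mathcal X$ if $p=1$. Any two members of $\mathcal D$ are nested or disjoint. A *cell* is a set $R=Q\setminus Q'$ with $Q'\subsetneq Q$ in $\mathcal D$. Its *hull* $\hat R$ is $Q$ if $p\ge2$, and $R$ itself if $p=1$. The hull is a cube, with side $\ell_R$ and lower corner $x_R$.

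We replace indicators by continuous functions. Put $s_0=1$, $s_1=0$, and
$$s_b(u)=\sigma\big((u-b)/\omega+1\big)-\sigma\big((u-b)/\omega\big)\qquad(0<b<1).$$
For a box $Q=\prod_l[b_l,b_l')$ with endpoints in $\omega\mathbb Z$, let $\chi_Q(x)=\prod_l\big(s_{b_l}(x_l)-s_{b_l'}(x_l)\big)$, with $\chi_\emptyset=0$. For a cell, let $\chi_R=\chi_Q-\chi_{Q'}$. These functions have the following properties.

- $\chi_R$ is the sum of the functions $\chi_I\ge0$ over the elementary cubes $I\subset R$. Hence $\sum_{R\in\mathcal P}\chi_R=1$ for every partition $\mathcal P$ of $\mathcal X$ into cells.
- At most $2^p$ of the $\chi_I$ are nonzero at any point.
- The support of $\chi_R$ lies within distance $\omega$ of $R$, and inside $x_R+[-\omega,\ell_R]^p$. Also, $\chi_R=\mathbf 1_R$ outside a set of measure at most $4p\omega$.

For each of the $D=\binom{p+r-1}{p}$ multi-indices with $|\alpha|<r$, define the feature
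$$\psi_{R,\alpha}(x)=\chi_R(x)\big((x-x_R)/\ell_R\big)^\alpha,\qquad\text{so that }|\psi_{R,\alpha}|\le\chi_R .$$
We realize the features with a rescaled form of [21, Proposition 3].

**Lemma 1.** For $M\ge1$ and $\epsilon\in(0,1/2)$, some ReLU network $\phi$ with depth and size $O(\log(M/\epsilon))$ satisfies $|\phi(u,v)-uv|\le\epsilon$ on $[-M,M]^2$.

Set $\epsilon=(8D^2mn^5)^{-1}$. Clipping the normalized coordinates to $[-1,1]$ does not change $\psi_{R,\alpha}$. So $\psi_{R,\alpha}$ is a difference of two products of at most $p+r-1$ factors in $[-1,1]$, each computed exactly by a few ReLU units. Iterating Lemma 1 gives a network $\tilde\psi_{R,\alpha}$ of depth and size $C\log(mn)$ with $\|\tilde\psi_{R,\alpha}-\psi_{R,\alpha}\|_\infty\le\epsilon$.

Let $\phi$ be as in Lemma 1 with $M=2Dn$. Let $a=1/n$ and $F_a(u)=(\sigma(u+a)-\sigma(u-a)-a)/a$, which clips $u/a$ to $[-1,1]$. For an integer $N\le n$, the hypothesis space $\mathcal H_N$ consists of the networks
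$$d(x,x')=F_a\Big(1-2\sum_{i=1}^m\phi\big(h_i(x),h_i(x')\big)\Big),\qquad h_i=\sum_{R\in\mathcal P}\sum_{|\alpha|<r}c_{i,R,\alpha}\tilde\psi_{R,\alpha}. \tag{2.2}$$
Here $\mathcal P$ ranges over the partitions of $\mathcal X$ into at most $N$ cells, and $|c_{i,R,\alpha}|\le n$. Both $\mathcal P$ and the coefficients are learned, and minimizers exist by compactness. These networks have depth $C\log(mn)$ and at most $C(mN+(m+N)\log(mn))$ weights and units.

Let $h_i^\circ$ and $d^\circ$ be obtained from (2.2) by using the exact features and exact products, and put $\mathcal H_N^\circ=\{d^\circ:d\in\mathcal H_N\}$. Since $|h_i^\circ|\le Dn$ and $|h_i-h_i^\circ|\le Dn^2\epsilon\le 1$,
$$\|d-d^\circ\|_\infty\le 2mn(\epsilon+3D^2n^3\epsilon)\le 1/n. \tag{2.3}$$

**Main idea of the construction.** The outer form in (2.2) is that of [24]. Our sub-networks differ in that they share their hidden layers, and these layers select a partition. A cube with a hole can isolate a singularity at the cost of one cell, whereas a partition into cubes pays at every intermediate scale. Adaptive partitions go back to [5]. Cubes with holes come from Cohen, DeVore, Petrushev and Xu [10], and were developed for higher smoothness by Brudnyi [7]. The next two lemmas adapt their method.

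**Lemma 2.** Let $\nu$ be a measure with $1\le\nu(\mathcal X)\le2$, and let $M>1$. There is a partition of $\mathcal X$ into at most $6(2^p+1)M$ cells, each of which is elementary or satisfies $\nu(R)\le1/M$.

**Proof.** For $p=1$, move from left to right. At each step take the longest grid interval of mass at most $1/M$, or one elementary interval if there is none. Two consecutive cells have total mass above $1/M$, so there are at most $4M+1$ cells.

For $p\ge2$, call a cube in $\mathcal D$ *heavy* if its mass exceeds $1/M$. Starting with $\mathcal X$, process a heavy cube $Q$ as follows. Choose a minimal heavy $Q'\subset Q$ with $\nu(Q\setminus Q')\le1/M$, and output $Q\setminus Q'$ if it is nonempty. If $Q'$ is elementary, output it. Otherwise output its non-heavy children and process its heavy children, which we call the successors of $Q$.

The processed cubes form a tree. Its leaves are disjoint and heavy, so there are at most $2M$ leaves, and hence at most $2M$ nodes with several successors. If $Q$ has a single successor $Q''$, minimality gives $\nu(Q\setminus Q'')>1/M$. These differences are pairwise disjoint, so there are at most $2M$ such nodes. Each node outputs at most $2^p+1$ cells. ∎

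Uniform approximation at a fixed rate is impossible when $rq<p$. The next lemma controls only the part of the error that exceeds a multiple of $t$, which will be enough.

**Lemma 3.** Under Assumption 2, there are a partition $\mathcal P$ into at most $N_n$ cells and a linear operator $Tf(x)=\int\mathcal K(x,u)f(u)\,du$ with the following properties.

1. $\sup_x\int|\mathcal K(x,u)|\,du\le C_0$. If $|f|\le1$, then $Tf$ is a combination of the $\psi_{R,\alpha}$, $R\in\mathcal P$, with coefficients bounded by $C$.
2. For every $x'$, the function $f=\eta(\cdot,x')$ satisfies
$$\int\big(|Tf-f|-C_1t\big)_+\,d\rho_X\le Ct^{\theta+1}. \tag{2.4}$$

**Proof.** If $q=\infty$, replace it by $p+1$, which does not change $t$. Apply Lemma 2 with $\nu(A)=|A|+B^{-q}\int_AG^q$ and $M=N_n/(6(2^p+1))$. Since $|\hat R|\le2|R|$, every non-elementary cell satisfies
$$\ell_R\le CN_n^{-1/p},\qquad \|G\|_{L^q(R)}\le CN_n^{-1/q}. \tag{2.5}$$

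*Step 1: the operator.* Fix a cell $R$ with hole $H=\hat R\setminus R$. Let $I\not\subset H$ be a cube of side $\ell$ obtained from $\hat R$ by repeated bisection. Define $U(I)\subset I\cap R$ as follows:

- $U(I)=I$ if $I\cap H=\emptyset$;
- $U(I)=I\setminus H$ if $H$ is a child of $I$;
- otherwise, $U(I)$ is $I$ minus its grandchild containing $H$.

Up to translation and scaling, only finitely many sets $U=U(I)$ occur. Holes occur only for $p\ge2$, so the interior of each is a connected finite union of open boxes.

Let $\Pi_U$ be the $L^2(U)$ projection onto polynomials of degree less than $r$. By scaling, its kernel is bounded by $C\ell^{-p}$ on $3I\times U$, where $3I$ is the concentric cube of side $3\ell$. For $f=\eta(\cdot,x')$, the Bramble–Hilbert inequality [12] gives
$$\int_U|f-\Pi_Uf|\le C\ell^r\int_UG. \tag{2.6}$$
Put $\Pi_R=\Pi_{U(\hat R)}$ and $T=\sum_R\chi_R\Pi_R$. Property 1 follows from the kernel bound.

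*Step 2: a pointwise bound.* For $x\in R$, let $\hat R=I_0\supset I_1\supset\cdots$ be the successive cubes containing $x$, with sides $\ell_j$. Put
$$U_j=U(I_j),\qquad E_j=\ell_j^{r-p}\int_{U_j}G.$$
The set $U_j\cap U_{j+1}$ contains a cube of side $\ell_j/4$. Indeed, it contains $I_{j+1}$ if that cube misses $H$, and otherwise it contains every child of $I_{j+1}$ that misses $H$. Equivalence of norms on polynomials and (2.6) now give
$$\|\Pi_{U_j}f-\Pi_{U_{j+1}}f\|_{L^\infty(I_j)}\le C(E_j+E_{j+1}). \tag{2.7}$$
At Lebesgue points, $\Pi_{U_j}f(x)\to f(x)$. Therefore
$$|f(x)-\Pi_Rf(x)|\le C\sum_{j\ge0}E_j\qquad\text{for a.e. }x\in R. \tag{2.8}$$
By Hölder's inequality, $E_j\le\ell_j^{r-p/q}\|G\|_{L^q(R)}$.

*Step 3: $rq>p$.* The sum in (2.8) is at most $CN_n^{-r/p}=Ct$ on non-elementary cells, by (2.5). On elementary cells it is at most $C\omega^{r-p/q}\le t$. By continuity, these bounds on $|f-\Pi_Rf|$ hold everywhere on $R$.

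By Sobolev embedding, $f$ is Hölder continuous with some exponent $\kappa\in(0,1)$ and constant $C$. The polynomial $\Pi_R(f-f(x_R))$ is thus bounded by $C\ell_R^\kappa$ on $3\hat R$, so its Lipschitz constant there is at most $C\ell_R^{\kappa-1}\le C\omega^{\kappa-1}$. Moving a distance $\omega$ therefore changes $f-\Pi_Rf$ by at most $C\omega^\kappa\le t$. Hence $|f-\Pi_Rf|\le Ct$ on the support of $\chi_R$. It follows that $|Tf-f|\le Ct$ everywhere, which proves (2.4).

*Step 4: $rq\le p$.* The elementary cells of $\mathcal P$ and the sets $\{\chi_R\ne\mathbf 1_R\}$ have total measure at most $CN_n\omega\le t^{\theta+1}$. The density and $|Tf-f|$ are bounded, so we may discard these sets. At the remaining points, $Tf=\Pi_Rf$ and (2.5) holds.

Suppose first that $r=p$ and $q=1$. Let $k$ be the first index with $I_k\cap H=\emptyset$. The embedding $W^{p,1}\subset L^\infty$ on a cube [1, Theorem 4.12], with (2.6) and scaling, gives $\|f-\Pi_{I_k}f\|_{L^\infty(I_k)}\le CE_k$. No point lies in more than three of $U_0,\dots,U_k$, because $U_i\cap U_j=\emptyset$ for $i+2\le j<k$. So (2.7) yields $|f-\Pi_Rf|\le C\int_RG\le C/N_n=Ct$ a.e., which proves (2.4).

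In all other cases $r<p$, so $p\ge2$ and the $I_j$ are dyadic cubes of $\mathcal X$. As in Hedberg's argument [14], we split (2.8) at the scale $\ell_*$. If $rq<p$, then
$$\sum_{\ell_j\ge\ell_*}E_j\le C\ell_*^{r-p/q}N_n^{-1/q}=Ct .$$
If $rq=p$, the same sum is at most $\int_RGW$, where $W=\sum_{\ell_j\ge\ell_*}\ell_j^{r-p}\mathbf 1_{I_j}$. At points where $I_j$ is the smallest contributing cube, $W\le C\ell_j^{r-p}$. The conjugate exponent $q'$ satisfies $(p-r)q'=p$, and there are at most $C\log n$ terms. Thus $\int W^{q'}\le C\log n$, and
$$\sum_{\ell_j\ge\ell_*}E_j\le CN_n^{-1/q}(\log n)^{1-1/q}=Ct .$$

In both cases, the terms with $\ell_j<\ell_*$ sum to at most
$$g(x)=\sum_{2^{-k}<\ell_*}2^{-kr}G_k(x),$$
where $G_k$ averages $G$ over dyadic cubes of side $2^{-k}$. Averaging contracts $L^q$, so $\|g\|_{L^q}\le C\ell_*^r$. Using $(u-t)_+\le t^{1-q}u^q$ for $u\ge0$, we obtain
$$\int(Cg-t)_+\,d\rho_X\le Ct^{1-q}\ell_*^{rq}=Ct^{\theta+1}.$$
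This proves (2.4). ∎

### 2.3 Error analysis

We bound the approximation error first and the estimation error second.

**Theorem 1 (Approximation error).** Suppose that Assumption 1 holds, together with Assumption 2 or 3. If $N_n\le N\le n$, then $\mathcal R(d_{\mathcal H_N})\le Ct_n^{\theta+1}$.

**Proof.** By (2.3), it suffices to find a suitable $d^\circ\in\mathcal H_N^\circ$.

*Under Assumption 2.* Take $h_i^\circ=Tp_i$, which is admissible by Lemma 3. Put $\operatorname{err}(x,u)=(T\eta(\cdot,u))(x)-\eta(x,u)$. Linearity of $T$ and symmetry of $\eta$ give
$$\sum_ih_i^\circ(x)h_i^\circ(x')-\eta(x,x')=\operatorname{err}(x,x')+\int\mathcal K(x,u)\operatorname{err}(x',u)\,du .$$
Let $\Gamma$ be twice the absolute value of the left side, and let $C_2=2(1+C_0)C_1$. Then
$$(\Gamma-C_2t)_+\le2\big(|\operatorname{err}(x,x')|-C_1t\big)_++2\int|\mathcal K(x,u)|\big(|\operatorname{err}(x',u)|-C_1t\big)_+du .$$
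Integrate the first term in $x$ and the second in $x'$. By (2.4), $\mathbb E(\Gamma-C_2t)_+\le Ct^{\theta+1}$.

Since $a\le t$, we have $d^\circ=d_\rho$ wherever $\Delta\ge\Gamma+t$. Put $s=2(C_2+1)t$. If $s<\Delta<\Gamma+t$, then $\Delta\le2(\Gamma-C_2t)$. So (2.1) and Assumption 1 give
$$\mathcal R(d^\circ)\le2s\Pr\{\Delta\le s\}+4\,\mathbb E(\Gamma-C_2t)_+\le Ct^{\theta+1}.$$

*Under Assumption 3.* Partition $\mathcal X$ into dyadic cubes of side $\ell\in[N_n^{-1/p},2N_n^{-1/p})$. Put $\pi_R=\mathbb E\chi_R(X)$, and give zero coefficients to cubes with $\pi_R=0$, which play no role almost surely. Define
$$h_i^\circ=\sum_R\chi_R\frac{\mathbb E[\chi_R(X)p_i(X)]}{\pi_R},\qquad \bar\Delta_{RR'}=\frac{\mathbb E[\chi_R(X)\chi_{R'}(X')\Delta]}{\pi_R\pi_{R'}} .$$
Suppose $\gamma(x,x')>2\ell$. Whenever $\chi_R(x)\chi_{R'}(x')>0$, the function $d_\rho$ is constant on the product of the two supports. Hence
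$$1-2\sum_ih_i^\circ(x)h_i^\circ(x')=d_\rho(x,x')\sum_{R,R'}\chi_R(x)\chi_{R'}(x')\bar\Delta_{RR'} .$$
By convexity of $u\mapsto(1-u/a)_+$, at such pairs
$$|d^\circ-d_\rho|\le\sum_{R,R'}\chi_R(x)\chi_{R'}(x')(1-\bar\Delta_{RR'}/a)_+ .$$
Multiplying by $\Delta$ and integrating gives
$$\mathcal R(d^\circ)\le2B(2\ell)^\beta+\sum_{R,R'}\pi_R\pi_{R'}\bar\Delta_{RR'}(1-\bar\Delta_{RR'}/a)_+\le CN_n^{-\beta/p}+a\le Ct^{\theta+1}.\qquad∎$$

We measure the capacity of a class $\mathcal F$ of functions on $\mathcal X^2$ through its *sections* $\mathcal F_{x'}=\{d(\cdot,x'):d\in\mathcal F\}$. That sections govern uniform convergence over pairs was shown by Livni and Mansour [15]; see also [11]. Recall that the pseudo-dimension $\operatorname{Pdim}$ is the VC-dimension of the class of subgraphs.

**Proposition 1 (Capacity of the sections).** For every $x'$, $\operatorname{Pdim}\big((\mathcal H_N^\circ)_{x'}\big)\le CN$.

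**Proof.** Since $\sum_R\chi_R=1$, each section has the form $F_a\circ g$, where $g$ belongs to
$$\mathcal L_{\mathcal S}=\operatorname{span}\{\chi_Q(x)\,x^\alpha:Q\in\mathcal S,\ |\alpha|<r\}$$
for some $\mathcal S\subset\mathcal D$ with at most $2N$ members. Composition with a nondecreasing function does not increase the pseudo-dimension, and a linear space has pseudo-dimension equal to its dimension [2, Chapter 11].

Suppose that $\bigcup_{\mathcal S}\mathcal L_{\mathcal S}$ pseudo-shatters $k\ge2DN$ points. Let $\mathcal I$ be the set of elementary cubes $I$ for which $\chi_I$ is nonzero at one of these points. It has at most $2^pk$ members. The values of $\chi_Q$ at the points depend only on the trace $\{I\in\mathcal I:I\subset Q\}$. Traces are nested or disjoint, so there are at most $2^{p+1}k$ of them.

The spaces $\mathcal L_{\mathcal S}$ therefore have at most $(2^pek/N)^{2N}$ different restrictions to the points. By Sauer's lemma, each produces at most $(ek/(2DN))^{2DN}$ patterns. Thus $2^k\le(2^pek/N)^{2(D+1)N}$, which forces $k\le CN$. ∎

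We use two standard facts. All classes below are separable in the uniform norm, so their suprema are measurable. Write $\rho f=\int f\,d\rho$, and let $\rho_n$ be the empirical measure.

First, a $[-1,1]$-valued class $\mathcal G$ with pseudo-dimension at most $V$, $V\ge1$, has covering numbers
$$\mathcal N(\mathcal G,L^2(\nu),u)\le(C/u)^{CV}\qquad(0<u\le1) \tag{2.9}$$
for every probability measure $\nu$ [19, Theorem 2.6.7].

Second, let a class $\mathcal Q$ have an envelope $\Phi\le3$, and let it satisfy the bound in (2.9) at radius $u\|\Phi\|_{L^2(\nu)}$. Suppose $\sup_{f\in\mathcal Q}\rho f^2\le\varsigma^2\le\rho\Phi^2$, and put $v=V\log(e\rho\Phi^2/\varsigma^2)$. The maximal inequality [9, Corollary 5.1] and Talagrand's inequality [6] give, with probability at least $1-e^{-s}$,
$$\sup_{f\in\mathcal Q}|(\rho-\rho_n)f|\le C\Big(\varsigma\sqrt{\frac{v+s}n}+\frac{v+s}n\Big). \tag{2.10}$$

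Call a random variable $\xi\ge0$ *light* if $\mathbb Ee^\xi\le2$. By Jensen's inequality, any average of light variables is light, whatever their dependence.

**Lemma 4.** Let $\mathcal G$ be a class of functions $\mathcal X\to[0,3]$ satisfying (2.9). Fix $A\subset\mathcal X$, $b:\mathcal Z\to[-1,1]$ and $\lambda,\zeta\in(0,1]$. There is a light $\xi$ such that, for all $g\in\mathcal G$,
$$|(\rho-\rho_n)(bg\mathbf 1_A)|\le\lambda\,\rho\big((g+\zeta)\mathbf 1_A\big)+\frac{C}{n\lambda}\big(V\log(e/\zeta)+\xi\big).$$

**Proof.** We may assume $\rho_X(A)>0$. Put $\pi(g)=\rho((g+\zeta)\mathbf 1_A)$, $v=V\log(e/\zeta)$, and $u_k=2^k/(n\lambda^2)$ for $k\ge1$.

Apply (2.10) to $\{bg\mathbf 1_A:\pi(g)\le u_k\}$ with $\Phi=3\cdot\mathbf 1_A$ and $\varsigma^2=\min\{3u_k,9\rho_X(A)\}$. The covering hypothesis follows from (2.9) for measures conditioned on $A$. If the class is nonempty, then $u_k\ge\zeta\rho_X(A)$, so $\rho\Phi^2/\varsigma^2\le3/\zeta$. With probability at least $1-e^{-s-k}$, the deviation on this class is therefore at most
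$$\frac{\lambda u_k}4+\frac{C(v+s+k)}{n\lambda}\le\frac{\lambda u_k}2+\frac{C'(v+s)}{n\lambda}.$$
With probability at least $1-e^{-s}$, this holds for all $k$.

For a given $g$, the least $k$ with $\pi(g)\le u_k$ satisfies $u_k\le2\pi(g)+u_1$. Hence the variable
$$\Xi=n\lambda\sup_g\big\{|(\rho-\rho_n)(bg\mathbf 1_A)|-\lambda\pi(g)\big\}$$
satisfies $\Pr\{\Xi>C(v+s)\}\le e^{-s}$ for all $s>0$. Take $\xi=\frac12(\Xi/C-v)_+$. ∎

We apply this lemma separately on each level set of $\Delta$. Such a decomposition is used for plug-in rules in [3]; see [13] for optimal pointwise learning under Tsybakov noise.

**Proposition 2.** Suppose Assumption 1 holds. Let $\mathcal F$ be a class of symmetric functions $\mathcal X^2\to[-1,1]$ whose sections have pseudo-dimension at most $V$, where $V\ge1$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $d\in\mathcal F$ satisfies
$$\big|\mathcal R(d)-\big(\mathcal E_S(d)-\mathcal E_S(d_\rho)\big)\big|\le\frac12\mathcal R(d)+C\Big(\frac{V+\log(2/\delta)}n\Big)^{\frac{\theta+1}{\theta+2}}.$$

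**Proof.** Fix a symmetric set $A\subset\mathcal X^2$ and $\lambda,\zeta\in(0,1]$. Put $v=V\log(e/\zeta)$ and
$$g_d=|d-d_\rho|,\qquad f_d=-\tau d_\rho\,g_d\mathbf 1_A,\qquad w_d=(g_d+\zeta)\mathbf 1_A .$$
Then $f_d$ is the excess loss restricted to $A$, and the sections of $\{g_d\}$ satisfy (2.9).

Let $\mathbb E_S$ denote the average over pairs $i\ne j$, and let $\rho^{(i)}$ be the empirical measure of the sample without $Z_i$. Then
$$\mathbb Ef_d-\mathbb E_Sf_d=\int(\rho-\rho_n)f_d(\cdot,z')\,d\rho(z')+\frac1n\sum_i(\rho-\rho^{(i)})f_d(Z_i,\cdot).$$
Apply Lemma 4 for each $z'$ in the first term, and conditionally on each $Z_i$ in the second. Averaging gives a light $\xi'$ such that, for all $d$,
$$|\mathbb Ef_d-\mathbb E_Sf_d|\le\lambda\mathbb Ew_d+\lambda\int\rho_nw_d(\cdot,x')\,d\rho_X(x')+\frac{C(v+\xi')}{n\lambda}.$$
Next apply Lemma 4 to the sections of $g_d+\zeta$, with $b=1$ and $\lambda=1$. This bounds the last integral by $3\mathbb Ew_d+C(v+\xi'')/n$, with $\xi''$ light. Hence, for a light $\xi$ and all $d$,
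$$|\mathbb Ef_d-\mathbb E_Sf_d|\le4\lambda\mathbb Ew_d+\frac{C(v+\xi)}{n\lambda}. \tag{2.11}$$

Let $s=((V+\log(2/\delta))/n)^{1/(\theta+2)}$. The claim is trivial if $s\ge1$. Otherwise put $A_0=\{\Delta\le s\}$, and $A_j=\{2^{j-1}s<\Delta\le2^js\}$ for those $j\ge1$ with $2^{j-1}s<1$. Use (2.11) on $A_j$ with
$$\lambda_j=2^{j-4}s,\qquad \zeta_j=2^{-j(\theta+2)}.$$
For $j\ge1$ we have $4\lambda_j\le\Delta/2$ on $A_j$. For all $j$ we have $\Pr(A_j)\le B(2^js)^\theta$. By (2.1), the first terms in (2.11) therefore sum to at most $\frac12\mathcal R(d)+Cs^{\theta+1}$. The second terms sum to at most
$$\frac C{ns}\sum_j2^{-j}\big((1+j)V+\xi_j\big)\le\frac{C(V+\bar\xi)}{ns},$$
with $\bar\xi$ light. With probability at least $1-\delta$ we have $\bar\xi\le\log(2/\delta)$, and then this is at most $Cs^{\theta+1}$. ∎

**Theorem 2 (Estimation error).** Suppose Assumption 1 holds, and let $\hat d_z$ minimize $\mathcal E_S$ over $\mathcal H_N$. With probability at least $1-\delta$,
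$$\mathcal R(\hat d_z)\le3\mathcal R(d_{\mathcal H_N})+C\Big(\frac{N+\log(2/\delta)}n\Big)^{\frac{\theta+1}{\theta+2}}.$$

**Proof.** By Proposition 1, Proposition 2 applies to $\mathcal H_N^\circ$ with $V=CN$. By (2.3), its conclusion extends to $\mathcal H_N$ with an extra term $3/n$, which is absorbed in the last term. Apply it to $\hat d_z$ and to $d_{\mathcal H_N}$, and use $\mathcal E_S(\hat d_z)\le\mathcal E_S(d_{\mathcal H_N})$. ∎

Combining the two errors gives our main upper bound.

**Theorem 3 (Excess generalization error).** Suppose that Assumption 1 holds, together with Assumption 2 or 3. Let $N_n\le N\le2N_n$, and let $\hat d_z$ minimize the empirical hinge risk over $\mathcal H_N$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal E(\hat d_z)-\mathcal E(d_\rho)\le Ct_n^{\theta+1}+C\Big(\frac{\log(2/\delta)}n\Big)^{\frac{\theta+1}{\theta+2}}.$$
Moreover, $\mathbb E\,\mathcal R(\hat d_z)\le Ct_n^{\theta+1}$. Here $C$ does not depend on $m$, and
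$$t_n^{\theta+1}=\begin{cases}n^{-\frac{(\theta+1)r}{p+(\theta+2)r}}&\text{under Assumption 2 with }rq>p,\\[3pt] \big(n^{-1}\log^{q-1}n\big)^{\frac{(\theta+1)r}{p+(\theta+2)r}}&\text{under Assumption 2 with }rq=p,\\[3pt] n^{-\frac{(\theta+1)r}{p+2r+\theta p/q}}&\text{under Assumption 2 with }rq<p,\\[3pt] n^{-\frac{(\theta+1)\beta}{(\theta+1)p+(\theta+2)\beta}}&\text{under Assumption 3.}\end{cases}$$

**Proof.** Insert Theorem 1 into Theorem 2, and note that $(N_n/n)^{(\theta+1)/(\theta+2)}=t^{\theta+1}$. Integrating the tail bound gives the expectation, since $N_n\ge1$. ∎

**Remark.** The first case contains the setting of (1.1), and it also allows unbounded derivatives. For $L^2$ regularity, the same rate holds when $r>p/2$. It becomes $(\log n/n)^{\frac{\theta+1}{\theta+4}}$ when $r=p/2$, and $n^{-\frac{2(\theta+1)r}{(\theta+2)p+4r}}$ when $r<p/2$.

**Remark.** The usual hold-out selection (as in [4]) removes the need to know $q$, $\theta$, $\beta$, or which of Assumptions 2 and 3 holds. Compute the minimizers for $N=1,2,4,\dots\le n/2$ on one half of the sample, and keep the one with the least empirical error on the other half. The exact versions $d^\circ$ of these $O(\log n)$ networks have sections of pseudo-dimension $O(\log\log n)=O(N_n)$. Conditionally on the first half, the proof of Theorem 2 applies to this finite class. The selected network therefore satisfies the bounds of Theorem 3.

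## 3 Optimality of the learning rates

We now show that no algorithm improves on Theorem 3. The proof uses Assouad's method, in the manner of [3]. The shape of the perturbations depends on the regime. For $rq=p$ we use a smooth version of Moser's logarithmic functions [16].

**Theorem 4 (Minimax lower bound).** Fix one of the four cases and its parameters. There are $B_0,c_0>0$, depending only on these parameters, such that for all $B\ge B_0$, $m\ge2$ and sufficiently large $n$,
$$\inf_{\hat d}\sup_\rho\ \mathbb E\big[\mathcal E(\hat d)-\mathcal E(d_\rho)\big]\ge c_0\,t_n^{\theta+1}.$$
The infimum is over all estimators based on $S$. The supremum is over the distributions satisfying Assumption 1 and the assumption of that case. In the Sobolev cases, the bound persists if all $p_i$ must have $W^{r,q}$ norm at most $1$.

**Proof.** Constants in this proof do not depend on $B$.

*Step 1: perturbations.* Let $M=\lceil N_n^{1/p}\rceil$ and $K=M^p$, so that $N_n\le K\le2^pN_n$. Divide $[0,1/2]^p$ into $K$ cubes of side $\ell_0=1/(2M)$, with centres $u_1,\dots,u_K$.

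Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^p$ and is supported in $(-\frac12,\frac12)^p$. Put $\varphi_\ell=\varphi(\cdot/\ell)$. Define a function $\Psi$ and a length $\ell_1$ as follows.

- If $rq>p$, or under Assumption 3, let $\Psi=\varphi_{\ell_0}$ and $\ell_1=\ell_0$.
- If $rq<p$, let $\Psi=\varphi_{\ell_*}$ and $\ell_1=\ell_*$. Here $\ell_*\le\ell_0$ for large $n$, because $K\ell_*^p\le2^pt^\theta\to0$.
- If $rq=p$, let $L=\lfloor\frac\theta p\log_2\frac1t\rfloor$, $\Psi=\frac1L\sum_{j=1}^L\varphi_{2^{-j}\ell_0}$ and $\ell_1=2^{-L}\ell_0$.

In every case the translates $\Psi(\cdot-u_k)$ have disjoint supports, $\Psi=1$ on $\{\|x\|_\infty\le\ell_1/4\}$, and $K\ell_1^p\ge2^{-p}t^\theta$.

In the Sobolev cases we also have
$$K^{1/q}\|\partial^\alpha\Psi\|_{L^q}\le C/t\qquad(1\le|\alpha|\le r). \tag{3.1}$$
To see this, use $\|\partial^\alpha\varphi_\ell\|_{L^q}\le C\ell^{p/q-r}$. For $rq>p$, the left side of (3.1) is at most $C\ell_0^{-r}\le C/t$. For $rq<p$, it is at most $Ct^{\theta/q}\ell_*^{-r}=C/t$. For $rq=p$, the derivatives of the $L$ summands live on disjoint shells. The left side is then at most $CK^{1/q}L^{1/q-1}\le C/t$, since $L\asymp\log n$.

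*Step 2: distributions.* Let $\varphi_0:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac58,1]$. For $v\in\{-1,1\}^K$ and a constant $c\in(0,\frac12]$, put
$$f_v(x)=c\,\varphi_0(x_1)+ct\sum_{k=1}^Kv_k\Psi(x-u_k).$$
Let $p_1=(1+f_v)/2$, $p_2=(1-f_v)/2$, and $p_i=0$ for $i>2$. Then $2\eta(x,x')-1=f_v(x)f_v(x')$.

The input distribution does not depend on $v$. It spreads mass $w=2^{-p-1}/(nt^2)$ uniformly on each cube $\Omega_k=\{\|x-u_k\|_\infty\le\ell_1/8\}$, and the remaining mass uniformly on $\Omega_0=\{x_1\ge\frac34\}$. The total mass $\mu=Kw$ of the small cubes lies in $[2^{-p-1}t^\theta,\,t^\theta/2]$.

*Step 3: the assumptions.* The density is at most $\max\{4,\,4^p\mu/(K\ell_1^p)\}\le8^p$. In the Sobolev cases, (3.1) lets us fix $c$ so that every $p_i$ has $W^{r,q}$ norm at most $1$. This gives Assumption 2 for large $B_0$.

Almost surely, $\Delta$ equals $c^2t^2$, $c^2t$ or $c^2$, with probabilities at most $t^{2\theta}$, $t^\theta$ and $1$ respectively. Hence $\Pr\{\Delta\le s\}\le3c^{-2\theta}s^\theta$, which is Assumption 1.

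In the geometric case, $\gamma\ge\ell_0/8$ almost surely, and $\gamma\ge1/8$ on $\Omega_0^2$. For $\ell_0/8\le s<1/8$,
$$\mathbb E[\Delta\mathbf 1_{\{\gamma\le s\}}]\le2\mu t\le t^{\theta+1}=N_n^{-\beta/p}\le Cs^\beta .$$
The left side vanishes for smaller $s$, and is at most $1$ for larger $s$. So Assumption 3 holds.

*Step 4: testing.* Clipping to $[-1,1]$ does not increase the hinge risk, so assume $|\hat d|\le1$. On $\Omega_k\times\Omega_0$ we have $\Delta=c^2t$ and $d_\rho=-v_k$. By (2.1),
$$\mathcal R(\hat d)\ge c^2t\sum_{k=1}^K\int_{\Omega_k\times\Omega_0}|\hat d+v_k|\,d\rho_X\,d\rho_X .$$
If $v$ and $v'$ differ only in coordinate $k$, the Kullback–Leibler divergence between the two laws of $S$ is
$$nw\,ct\log\frac{1+ct}{1-ct}\le4nwc^2t^2\le\frac14 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|\hat d+1|+|\hat d-1|=2$, at every pair $(x,x')$ we get
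$$\mathbb E_v|\hat d+v_k|+\mathbb E_{v'}|\hat d+v'_k|\ge1.$$
The average of $\mathbb E_v\mathcal R(\hat d)$ over $v$ is therefore at least $c^2t\mu(1-\mu)/2\ge2^{-p-3}c^2t^{\theta+1}$. ∎

**Remark.** Taking $q=\infty$ shows that the exponent in (1.1) cannot be improved under the assumptions of [24], once the noise constant is large enough. On the line $rq=p$ with $q>1$, the logarithm in Theorem 3 is necessary, with exactly the stated power.

## 4 Conclusion

We have determined the minimax excess hinge risk of metric and similarity learning for all Sobolev spaces $W^{r,q}$ of integer order and under geometric noise. The rate changes at $rq=p$, where an exact logarithmic correction appears. One family of structured deep ReLU networks attains all the rates, uniformly in the number of labels.

The upper bounds concern exact empirical minimizers over the particular architecture (2.2), whose hidden weights can be as large as $n^{O(\log n)}$. We have not shown that the same rates hold for the class of all sparse sub-networks used in [24], or for networks trained by gradient methods.

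## References

[1] R. Adams and J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[4] P. Binev, A. Cohen, W. Dahmen and R. DeVore. Classification algorithms using adaptive partitioning. *Ann. Statist.* 42, 2014.

[5] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[6] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.

[7] Yu. Brudnyi. Nonlinear piecewise polynomial approximation and multivariate BV spaces of a Wiener–L. Young type. I. arXiv:1511.03971.

[8] Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. *Mach. Learn.* 102, 2016.

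[9] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.

[10] A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121, 1999.

[11] L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294.

[12] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[13] S. Hanneke, H. Wang and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416.

[14] L. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36, 1972.

[15] R. Livni and Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. arXiv:1906.00264.

[16] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* 20, 1971.

[17] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

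[18] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 2007.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] H. Waida and T. Kanamori. Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks. arXiv:2501.07571.

[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[22] Z. Zhang, L. Shi and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.

[23] J. Zhou, S. Huang, H. Feng, P. Wang and D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.

[24] J. Zhou, P. Wang and D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415.
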